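\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\TM}{TM}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Complexity-Free Price of Byzantine Resilience for \\ Decentralized Learning with Data Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
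Existing statistical guarantees for Byzantine-resilient learning rely on structure such as convexity or uniform convergence, and the error due to the attack often grows with the complexity of the model. We show that neither feature is necessary. Consider $M$ agents on a sufficiently connected network, each holding $Z$ samples from its own distribution. A fraction $\alpha<1/3$ of them are Byzantine and observe every message. For every learning problem with a bounded loss, under a compactness condition that covers all finite problems, the non-Byzantine agents can agree on a model with expected excess loss
$O(\epsilon(MZ)+\alpha\Phi)+\tilde O(\alpha/\sqrt Z)$.
Here $\epsilon(MZ)$ is the minimax excess loss of the same problem with $MZ$ clean i.i.d.\ samples, and $\Phi$ measures data heterogeneity. The constants are universal, and $\tilde O$ hides only a factor $\ln(1/\alpha)$. The same bound holds for the generalization error. For every nontrivial classification problem, the excess loss bound is optimal up to this logarithm. The result comes from a reduction that makes any attack-free algorithm resilient by running it on many coalitions of agents. Its analysis rests on a new model selection inequality. We also quantify the gain from cooperation under attack, and show that no such theorem holds if even one Byzantine agent can read samples that were never transmitted.
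\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, Byzantine attacks, data heterogeneity, minimax excess loss, generalization error
\end{IEEEkeywords}

\section{Introduction}
\label{sec1}

\IEEEPARstart{A}{gents} take part in decentralized learning because together they hold more data than any of them holds alone. Algorithms such as decentralized stochastic gradient descent (DSGD) let them use these data without a server \cite{lian}. Cooperation also exposes them to Byzantine agents, which may send arbitrary messages \cite{lamport}. When the local distributions differ, a malicious agent can pass for an unusual but reliable one, and some error is unavoidable \cite{karimireddy}. Whether to cooperate therefore depends on how this error compares with the benefit of additional samples, measured on unseen data.

\noindent\textbf{Generalization Error.}
Ye, Sun and Ling \cite{ysl}, building on \cite{yl}, study this comparison for smooth and strongly convex losses. Their generalization error bound for Byzantine-resilient DSGD is an attack-free term plus a term that grows with gradient noise and data heterogeneity and does not decrease with the sample size. Comparing it with a bound for local training, they recommend cooperation when the data are heterogeneous and scarce, and find it unnecessary when the distributions are identical. They leave general nonconvex losses open. The work of \cite{boudou} gives tight stability bounds for robust distributed gradient methods. These results describe particular algorithms and do not determine what the best algorithm can achieve.

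\noindent\textbf{Statistical Limits.}
The best achievable error is known for several families of problems. Let $M$ agents hold $Z$ samples each, and let a fraction $\alpha$ be Byzantine. With identical distributions, an attack term of order $\alpha/\sqrt Z$ appears in convex optimization \cite{yin,alistarh} and in distribution estimation \cite{qiao}, sometimes with dimension-dependent or logarithmic factors. For heterogeneous data and locally strongly convex losses, nearly optimal parameter estimation rates are given in \cite{tian}. Personalized models under attack are studied in \cite{allouah}.

Two general results are closest to ours. If the empirical losses converge uniformly at rate $u(\cdot)$, then \cite{konstantinov} attains an excess loss $\tilde O(u(MZ)+\alpha u(Z))$. Its second term grows with the complexity of the model class. For binary classification, \cite{jain} reduces this term to $O(\alpha\sqrt{\ln(1/\alpha)/Z})$ by using VC theory. Both results depend on uniform convergence. In general learning problems, however, uniform convergence can be arbitrarily slower than learning, even for convex losses \cite{ssss}. This leads to the following question.

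\begin{center}
\textbf{\textit{Can every learning problem be solved under Byzantine attacks at its own attack-free rate, \\ up to an additive price that does not depend on the complexity of the problem?}}
\end{center}

We answer it affirmatively for Byzantine agents that know the data distributions and observe all communication.

\subsection{Contributions}
Let $\epsilon(k)$ be the minimax excess loss of a learning problem with $k$ clean i.i.d.\ samples. Let $\Phi$ be the largest discrepancy between a local population loss and the global one, and let $\ell=\ln(e/\alpha)$.
\begin{itemize}[leftmargin=*]
\item \textbf{A Universal Bound under Byzantine Attacks:} For every learning problem, one algorithm has expected excess loss and generalization error at most
\begin{equation*}
C\Big[\epsilon(MZ)+\alpha\Big(\Phi+\sqrt{\ell/Z}+\ell/Z\Big)\Big],
\end{equation*}
where $C$ is a universal constant (Theorem \ref{the-upper}). No convexity, smoothness, stability or rate of uniform convergence is assumed. The excess loss bound is optimal, up to the factors of $\ell$, for every nontrivial classification problem (Theorem \ref{the-lower}).

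\item \textbf{A Reduction for Arbitrary Attack-free Algorithms:} Any attack-free algorithm, including DSGD on a nonconvex loss, can be made resilient with a guarantee that holds for each data distribution separately (Theorem \ref{the-oracle}). The key step is Theorem \ref{the-select}. It shows that selecting among $K$ arbitrary models with $m$ samples costs only $O(\ln K/m)$ beyond the attack-free rate of the problem, where a union bound gives $O(\sqrt{\ln K/m})$.

\item \textbf{The Gain from Cooperation and Its Limit:} For classification, the price of the attack is at most an $O(\alpha\ell)$ fraction of the error of local training, at every level of heterogeneity (Theorem \ref{the-coop}). In contrast, on some problems a single agent that can read all local datasets forces a constant excess loss (Theorem \ref{the-omni}).
\end{itemize}

These are results about statistical limits. The reduction runs the attack-free algorithm a number of times that is exponential in the number of Byzantine agents, and we do not optimize the constants.

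\subsection{Paper Organization}
Section \ref{sec2} defines the problem and Section \ref{sec-al} presents the algorithm. Section \ref{sec-pre} collects the assumptions and two tools. Section \ref{sec-red} analyzes the reduction. Section \ref{sec-mm} derives the minimax bounds and discusses cooperation, and Section \ref{sec-con} concludes. All proofs are in the appendices.

\section{Problem Statement}
\label{sec2}

\subsection{Problem Setups}
There are $M$ agents, placed at the vertices of an undirected graph $\mathcal G$ that they all know. They communicate in synchronous rounds, and the receiver of a message knows which neighbor sent it. At most $B$ agents are Byzantine. The bound $B$ is known, but their identities are not. Let $\N$ be the set of non-Byzantine agents and $N=|\N|\ge M-B$. We write
\begin{equation*}
\alpha:=B/M,\qquad \ell:=\ln(e/\alpha).
\end{equation*}

A \textit{learning problem} consists of a set of models $\cX$, a sample space $\Xi$ and a loss $f(\vx;\xi)$. This is the general setting of learning studied in \cite{ssss}: an algorithm outputs a model in $\cX$ and competes with the best model in $\cX$. For a finite signed measure $\nu$ on $\Xi$, define
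\begin{equation*}
f(\vx;\nu):=\int f(\vx;\xi)\,\nu(d\xi),\qquad V(\nu):=\min_{\vx\in\cX}f(\vx;\nu).
\end{equation*}
The function $V$ is concave and positively homogeneous. The point mass at $\xi$ is denoted by $\delta_\xi$.

Each agent $n\in\N$ holds a dataset $\cS_n$ of $Z\ge2$ samples from a distribution $\cD_n$. All samples are independent. With $\cD:=\frac1N\sum_{n\in\N}\cD_n$, the local and global population losses are
\begin{equation*}
F_n(\vx):=f(\vx;\cD_n),\qquad F(\vx):=f(\vx;\cD).
\end{equation*}
Fix a minimizer $\vx^*$ of $F$. Let $F_\cS$ be the average loss over the $NZ$ samples of the non-Byzantine agents. As in the cooperation analysis of \cite{ysl}, we measure data heterogeneity by a discrepancy. We say that the distributions have \textit{discrepancy at most} $\Phi\in[0,1]$ if
\begin{equation}\label{eq-phi}
|F_n(\vx)-F(\vx)|\le\Phi\quad\text{for all } n\in\N,\ \vx\in\cX .
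\end{equation}
For losses in $[0,1]$, the choice $\Phi=1$ allows arbitrary distributions.

\subsection{Goal of Analysis}
The non-Byzantine agents must output a common model $\hat\vx$. Its \textit{expected excess loss} is $\E[F(\hat\vx)-F(\vx^*)]$, and its \textit{generalization error} is $\E[F(\hat\vx)-F_\cS(\hat\vx)]$. Our benchmark is the performance of a single learner that faces neither attacks nor heterogeneity:
\begin{equation*}
\epsilon(k):=\inf_{\mathcal A}\ \sup_P\ \E\big[f(\mathcal A(\xi_1,\dots,\xi_k);P)-V(P)\big].
\end{equation*}
Here $\mathcal A$ ranges over randomized maps into $\cX$, $P$ ranges over all distributions on $\Xi$, and the $\xi_i$ are i.i.d.\ from $P$. The sequence $\epsilon(k)$ is nonincreasing.

Let $\cR$ be the minimax expected excess loss under attack. The infimum is over all decentralized algorithms. The supremum is over all Byzantine sets of size at most $B$, all distributions satisfying \eqref{eq-phi}, and all attacks allowed by Assumption \ref{as-attack} below. Our goal is to determine $\cR$ in terms of $\epsilon(\cdot)$. Throughout, $C$ and the constants in $O(\cdot)$ are universal, and $C$ may change from one statement to another.

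\section{A Byzantine-resilient Decentralized Learning Algorithm}
\label{sec-al}

Let $\cL$ be any attack-free decentralized learning algorithm that can be run on a connected set of agents. We require that it stops after a fixed number of rounds and leaves a model in $\cX$ at the member with the smallest index. For example, $\cL$ may be DSGD followed by averaging. Algorithm \ref{alg} turns $\cL$ into a resilient algorithm in two stages.

\begin{itemize}[leftmargin=*]
\item \textbf{Coalition Training:} Each agent holds out $Z':=\lfloor Z/2\rfloor$ samples and uses the others for training. A \textit{coalition} is a set $T$ of at least $M-B$ agents. Every coalition runs $\cL$ using only the links between its members, and publishes the result $\vx_T$. One of these runs, the one with $T=\N$, is free of attacks. Byzantine agents may control the others completely.

\item \textbf{Robust Selection:} After all candidates are fixed, each agent publishes their average losses on its held-out samples. Two candidates are compared by the trimmed mean $\TM$ of the $M$ reported loss differences. It discards the $B$ largest and the $B$ smallest values and averages the rest. The output is the candidate whose worst comparison is best.
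\end{itemize}

\begin{algorithm}[h]
\caption{Coalition Training and Robust Selection}
\label{alg}
\textbf{Input:} Attack-free algorithm $\cL$; bound $B$
\begin{algorithmic}[1]
\ForAll{coalitions $T$}
\State The members of $T$ run $\cL$ on their training samples
\State The member with the smallest index broadcasts the result $\vx_T$
\EndFor
\State Form the list $\cC=\{\vx_T\}$ once all these broadcasts have ended
\ForAll{agents $n$}
\State Broadcast the average held-out loss $y_n(\vx)$ of every $\vx\in\cC$
\EndFor
\State Compute $\Gamma(\vx,\vx')=\TM\big((y_n(\vx)-y_n(\vx'))_{n=1}^M\big)$ for all $\vx,\vx'\in\cC$
\State Output $\hat\vx\in\arg\min_{\vx\in\cC}\max_{\vx'\in\cC}\Gamma(\vx,\vx')$
\end{algorithmic}
\end{algorithm}

Missing or malformed values are replaced by fixed defaults, and the last line takes the first minimizer in a fixed order of the coalitions. Broadcasts use the following classical result \cite{lamport,dolev}. If $M>3B$ and $\mathcal G$ is $(2B+1)$-vertex-connected, a deterministic protocol lets any agent announce a value so that all non-Byzantine agents receive the same value, which is the sender's own if the sender is non-Byzantine. Hence all non-Byzantine agents output the same $\hat\vx$.

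The algorithm does not need to know $\Phi$. The size of its list satisfies
\begin{equation}\label{eq-list}
|\cC|\le\sum_{j=0}^B\binom Mj\le e^{B\ell}.
\end{equation}

\begin{remark}
Selection by robust pairwise comparisons follows the median-of-means tournaments and minmax estimators of \cite{lugosi,lecue}. Training on many subsamples and then selecting robustly appears in \cite{kwon}. What is new here is the analysis. It shows that selection from a list of size $e^{B\ell}$ does not incur the square-root cost that a union bound would charge.
\end{remark}

\section{Preliminaries}
\label{sec-pre}

\subsection{Assumptions}
The following assumptions are in force unless stated otherwise.

\begin{assumption}[Bounded Loss]\label{as-loss}
The sets $\cX$ and $\Xi$ are compact metric spaces, and $f:\cX\times\Xi\to[0,1]$ is continuous.
\end{assumption}

\begin{assumption}[Network]\label{as-net}
We have $1\le B<M/3$, and $\mathcal G$ is $(2B+1)$-vertex-connected.
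\end{assumption}

\begin{assumption}[Attacks]\label{as-attack}
The Byzantine set is chosen before the samples are drawn. The Byzantine agents may collude and have unlimited computing power. They know the algorithm and the distributions, and they see every message on every link as soon as it is sent. They have no other access to the samples or random choices of the non-Byzantine agents.
\end{assumption}

Assumption \ref{as-loss} includes every loss with values in $[0,1]$ on finite sets, and hence every bounded problem in finite precision. The sizes of the sets and the modulus of continuity never enter our constants. Assumption \ref{as-net} permits broadcast and makes every coalition connected. Assumption \ref{as-attack} gives the attacker access to all communication, as in \cite{boudou}, and it covers the four attacks tested in \cite{ysl}. Theorem \ref{the-omni} shows that its last sentence cannot be dropped.

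\subsection{Optimism and Attack-free Learning}
Stability cannot be used to analyze Algorithm \ref{alg}, since Byzantine agents may choose almost the entire list after seeing the training messages. We use the following quantity instead.

\begin{Definition}[Optimism]
Let $\hat P_k$ be the empirical distribution of $k$ i.i.d.\ samples from $P$. The optimism at $P$ and the worst-case optimism are
\begin{equation*}
\omega_P(k):=V(P)-\E V(\hat P_k),\qquad \omega(k):=\sup_P\omega_P(k).
\end{equation*}
\end{Definition}

Optimism is the amount by which the smallest training loss underestimates the smallest population loss. It lies in $[0,1]$ and is nonincreasing in $k$ \cite{mak}. It concerns only the minimum value, so it can be small when uniform convergence is slow. For instance, $\omega_P(k)=0$ whenever $V(P)=0$.

We need two facts about learning without attacks. They serve only as tools for Theorem \ref{the-upper} and are proved in Appendix \ref{app-lemmas}. The first is a quantitative form of the observation in \cite{ssss} that optimism vanishes for learnable problems.

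\begin{lemma}[Optimism and Minimax Excess Loss]\label{lem-opt}
For all integers $k,n\ge1$, we have $k\,\omega(k)\le4800\,(n+k)\,\epsilon(n)$.
\end{lemma}

For independent samples $\xi_i\sim P_i$, $i=1,\dots,m$, write $\bar P:=\frac1m\sum_iP_i$ and $\hat P:=\frac1m\sum_i\delta_{\xi_i}$.

\begin{lemma}[Attack-free Learning with Heterogeneous Data]\label{lem-het}
For every $m\ge2$, there is a randomized map $\mathcal A_m:\Xi^m\to\cX$ such that, for all $P_1,\dots,P_m$,
\begin{equation}\label{eq-het}
\E\big[f(\mathcal A_m(\xi_1,\dots,\xi_m);\bar P)-V(\hat P)\big]\le C\big(\epsilon(3m)+1/m\big).
\end{equation}
\end{lemma}

\section{Excess Loss Analysis for an Arbitrary Attack-free Algorithm}
\label{sec-red}

\subsection{Model Selection from an Adversarial List}
There are $m=NZ'$ reliable held-out samples. By \eqref{eq-list}, a union bound over the list gives an error of order $\sqrt{\ln|\cC|/m}$, which is about $\sqrt{\alpha\ell/Z}$. This exceeds our target by a factor $1/\sqrt\alpha$. The next theorem removes the square root.

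\begin{theorem}[Model Selection through Optimism]\label{the-select}
Let $\xi_i\sim P_i$, $i=1,\dots,m$, be independent. For every fixed nonempty finite set $\cC\subseteq\cX$,
\begin{equation}\label{eq-select}
\E\max_{\vx\in\cC}\Big\{\big[f(\vx;\bar P)-V(\bar P)\big]-2\big[f(\vx;\hat P)-V(\bar P)\big]\Big\}
\le\omega_{\bar P}\Big(\Big\lceil\frac m{32}\Big\rceil\Big)+\frac{16\ln|\cC|+64}{m}.
\end{equation}
\end{theorem}

Rates of order $\ln|\cC|/m$ usually require a condition relating the variance of the excess loss to its mean. Theorem \ref{the-select} requires none, and by Lemma \ref{lem-opt} its first term is $O(\epsilon(m))$.

The intuition is as follows. Suppose that Gaussian-like fluctuations make some poor candidate look half as poor as it is. On a sample 16 times smaller, these fluctuations are four times larger, so that some candidate looks better than the optimal model. This is what optimism measures. The remaining deviations come from rare samples, and they cost only $O(\ln|\cC|/m)$. The proof compares the two sample sizes by Lindeberg's replacement method for a soft maximum, a device used in \cite{chatterjee}. Instead of matching second moments, we replace each summand by one with a larger variance, so that no remainder term accumulates.

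\subsection{Excess Loss of Algorithm \ref{alg}}
Write $G(\vx):=F(\vx)-F(\vx^*)$ and $G_n(\vx):=F_n(\vx)-F_n(\vx^*)$. The heterogeneity and the noise of a model, relative to $\vx^*$, are
\begin{equation*}
\phi(\vx):=\frac1{2B}\max_{U\subseteq\N,\,|U|\le2B}\Big|\sum_{n\in U}\big(G_n(\vx)-G(\vx)\big)\Big|,\qquad
v(\vx):=\max_{n\in\N}\Var_{\xi\sim\cD_n}\big(f(\vx;\xi)-f(\vx^*;\xi)\big).
\end{equation*}
For $\theta\in(0,1]$, define
\begin{equation}\label{eq-delta}
\Delta(\theta):=\sup_{\vx\in\cX}\big\{24\alpha\big(\phi(\vx)+\theta v(\vx)\big)-G(\vx)\big\}\ge0 .
\end{equation}
Because $G(\vx)$ is subtracted, only models with small excess loss contribute to $\Delta(\theta)$.

\begin{theorem}[Excess Loss of Algorithm \ref{alg}]\label{the-oracle}
For every attack-free algorithm $\cL$, all local distributions, every attack and every $\theta\in(0,1]$,
\begin{equation}\label{eq-oracle}
\E\,G(\hat\vx)\le10\,\E\,G(\vx_\N)+4\,\omega_\cD\Big(\Big\lceil\frac{MZ}{144}\Big\rceil\Big)+4\Delta(\theta)+2600\,\frac{\alpha\ell}{\theta Z}.
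\end{equation}
\end{theorem}

The first term in \eqref{eq-oracle} is a multiple of the excess loss of $\cL$ when the Byzantine agents have been identified and removed. The second depends only on the problem and the average distribution. The last two terms are the price of the attack. The parameter $\theta$ occurs only in the analysis, so the same algorithm attains all three of the following prices.

\begin{corollary}[Price of the Attack]\label{cor}
Suppose that \eqref{eq-phi} holds. For a suitable $\theta$, the sum of the last two terms in \eqref{eq-oracle} is bounded as follows.
\begin{enumerate}[label=(\roman*)]
\item It is always $O\big(\alpha(\Phi+\sqrt{\ell/Z}+\ell/Z)\big)$.
\item If $F(\vx^*)=0$, it is $O\big(\alpha(\Phi+\ell/Z)\big)$, and the optimism term vanishes.
\item Suppose that $\cX\subset\R^d$ is convex, $F$ is $\mu$-strongly convex, and the losses $f(\cdot;\xi)$ and $F_n$ are continuously differentiable. Suppose also that, for all $\vx\in\cX$,
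\begin{equation*}
\max_{n\in\N}\E_{\xi\sim\cD_n}\|\nabla f(\vx;\xi)-\nabla F_n(\vx)\|^2\le\sigma^2,\qquad
\frac1N\sum_{n\in\N}\|\nabla F_n(\vx)-\nabla F(\vx)\|^2\le\zeta^2 .
\end{equation*}
Then it is $O\big(\frac{\alpha\zeta^2}{\mu}+\frac{\alpha^2\ell\sigma^2}{\mu Z}+\frac{\alpha\ell}{Z}\big)$.
\end{enumerate}
\end{corollary}

The condition $F(\vx^*)=0$ is also assumed in \cite{ysl}. Under it, part (ii) says that the attack-free test loss of DSGD on any bounded nonconvex loss is preserved up to a factor 10 and an additive $O(\alpha(\Phi+\ell/Z))$. Part (iii) uses population versions of the noise and heterogeneity assumptions of \cite{ysl}. Gradient noise then leaves no permanent error. Only the term $\alpha\zeta^2/\mu$ remains as $Z\to\infty$, and it has the order of the lower bound in \cite{karimireddy}.

\section{Minimax Analysis of Byzantine-resilient Decentralized Learning}
\label{sec-mm}

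\subsection{Upper Bound for Every Learning Problem}
Lemmas \ref{lem-opt} and \ref{lem-het} bound the first two terms of \eqref{eq-oracle} by the attack-free minimax rate. This gives the main result.

\begin{theorem}[Universal Excess Loss and Generalization Error Bound]\label{the-upper}
For every learning problem, there is an attack-free algorithm $\cL$ with the following property. For every $\Phi$, all distributions satisfying \eqref{eq-phi} and every attack, the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq-upper}
\max\big\{\E[F(\hat\vx)-F(\vx^*)],\ \E[F(\hat\vx)-F_\cS(\hat\vx)]\big\}
\le C\Big[\epsilon(MZ)+\alpha\Big(\Phi+\sqrt{\frac\ell Z}+\frac\ell Z\Big)\Big].
\end{equation}
\end{theorem}

The learning problem enters \eqref{eq-upper} only through $\epsilon(MZ)$, which involves neither attacks nor heterogeneity. The second term is the same for a choice between two models as for a neural network of any size. Moreover, heterogeneity appears only in the product $\alpha\Phi$.

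As an example, consider convex 1-Lipschitz losses on a Euclidean unit ball. Then $\epsilon(MZ)\le1/\sqrt{MZ}$ in every dimension \cite[Ch.~14]{book}, although there is no dimension-free rate of uniform convergence \cite{ssss}. Theorem \ref{the-upper} preserves this rate under attack with heterogeneous data.

\subsection{Lower Bound}
The attack term is necessary whenever the learner may have to decide between two different, equally good models.

\begin{Definition}[Tie]\label{def-tie}
A learning problem has a tie of size $\kappa>0$ if there are a distribution $P$ and two minimizers $\vx_0,\vx_1$ of $f(\cdot;P)$ with $\E_{\xi\sim P}\big(f(\vx_0;\xi)-f(\vx_1;\xi)\big)^2\ge\kappa$.
\end{Definition}

Consider classification with the $0$-$1$ loss and any number of labels. If two models disagree on some input, there is a tie of size $1$: give that input each of the two predicted labels with probability $1/2$.

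More generally, every finite problem in which no single model is optimal for all distributions has a tie. Indeed, for each loss vector, the full-support distributions at which it is optimal form a relatively closed set. Without a tie, these finitely many sets are disjoint. They cover a connected set, so one of them is everything, and the corresponding model is optimal for all distributions by continuity.

\begin{theorem}[Minimax Lower Bound]\label{the-lower}
For every learning problem, $\cR\ge\epsilon(MZ)$. If the problem has a tie of size $\kappa$, then
\begin{equation*}
\cR\ge\max\Big\{\epsilon(MZ),\ \frac{\kappa\alpha\Phi}{2},\ \frac{\kappa\alpha}{43\sqrt Z}\Big\}.
\end{equation*}
\end{theorem}

The proof adapts the standard indistinguishability arguments of \cite{chen,yin,qiao,karimireddy}. When $\kappa$ is a constant, Theorems \ref{the-upper} and \ref{the-lower} give
\begin{equation*}
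\cR\asymp\epsilon(MZ)+\alpha\Phi+\frac{\alpha}{\sqrt Z},
\end{equation*}
up to a factor in the last term. This factor is at most $\ell$, and at most $\sqrt\ell$ when $Z\ge\ell$. The two bounds match up to constants if $\Phi\ge\sqrt{\ell/Z}$ or if $\alpha$ is bounded away from zero.

\subsection{Comparisons with Existing Analysis}
Table \ref{tab} compares Theorem \ref{the-upper} with the closest guarantees. Relative to \cite{konstantinov}, it replaces the rate of uniform convergence by the minimax rate and removes the model complexity from the attack term. Relative to \cite{jain}, it obtains the same order of attack term, for $Z\ge\ell$, for all bounded losses. In addition, it allows arbitrary heterogeneity at the optimal price $\alpha\Phi$.

The earlier results have advantages of their own. The algorithms of \cite{ysl,alistarh,tian} are computationally efficient. The analyses in \cite{konstantinov,jain,tian} allow the attacker to read all samples, which is impossible at our level of generality by Theorem \ref{the-omni}.

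\begin{table}[h]
\centering
\caption{Error terms due to Byzantine attacks. In the first row, $\rho$ and $\chi$ are parameters of the aggregation rule.}
\label{tab}
\begin{tabular}{llll}
\hline
 & Learning problems & Local distributions & Attack term\\
\hline
\cite{ysl} & smooth, strongly convex & heterogeneous & $O((\rho^2N+\chi^2)(\sigma^2+\zeta^2))$\\
\cite{alistarh} & convex, bounded gradient noise & identical & $\tilde O(\alpha/\sqrt Z)$\\
\cite{konstantinov} & uniform convergence at rate $u$ & identical & $\tilde O(\alpha\,u(Z))$\\
\cite{jain} & binary classification, finite VC dimension & identical or close & $O(\alpha\sqrt{\ell/Z})$\\
Theorem \ref{the-upper} & all & heterogeneous & $O(\alpha(\Phi+\sqrt{\ell/Z}+\ell/Z))$\\
\hline
\end{tabular}
\end{table}

\subsection{Cooperation Gain under Byzantine Attacks}
We now return to the question of \cite{ysl} about when to cooperate. Let $\cR_{\rm loc}$ be the minimax expected excess loss, with respect to the global loss $F$ and under \eqref{eq-phi}, of a non-Byzantine agent that uses only its own dataset.

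\begin{theorem}[Cooperation versus Local Training]\label{the-coop}
If the problem has a tie of size $\kappa$, then
\begin{equation*}
\max\Big\{\epsilon(Z),\frac{3\kappa\Phi}{8}\Big\}\le\cR_{\rm loc}\le\epsilon(Z)+2\Phi
\qquad\text{and}\qquad
\cR\le C\Big[\epsilon(MZ)+\frac{\alpha\ell}{\kappa}\,\cR_{\rm loc}\Big].
\end{equation*}
\end{theorem}

For constant $\kappa$, this has two consequences.
\begin{itemize}[leftmargin=*]
\item \textbf{Cooperation is never worse than local training by more than a constant factor.} This follows from $\alpha\ell\le1$ and $\epsilon(MZ)\le\epsilon(Z)$.
\item \textbf{Cooperation can bring a large gain even when the distributions are identical.} At every value of $\Phi$, cooperation either attains the order of the centralized attack-free rate or reduces the error of local training to an $O(\alpha\ell)$ fraction. The non-vanishing term that argues against cooperation for identical distributions in \cite{ysl} is therefore not a limit of cooperation itself.
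\end{itemize}

\subsection{Byzantine Agents That Read the Local Datasets}
The analysis of Algorithm \ref{alg} needs the held-out samples to stay unknown until the list is fixed. The next theorem shows that some secrecy is necessary for every algorithm.

\begin{theorem}[Failure under Full Access to the Samples]\label{the-omni}
For all $M\ge4$ and $Z\ge2$, there is a learning problem with convex losses and $\epsilon(MZ)\le1/\sqrt Z$ with the following property. For every algorithm, there are local distributions for which a single Byzantine agent that reads all local datasets forces an expected excess loss of at least $1/4$.
\end{theorem}

On the same problem, Theorem \ref{the-upper} gives $O(1/\sqrt Z+\ln M/M)$ against a single Byzantine agent that sees only the messages. The construction uses the unobserved coordinates of \cite{ssss}. The attacker finds a direction that no training sample penalizes, and poses as a reliable agent that needs this direction.

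\section{Conclusions}
\label{sec-con}
We have shown that every bounded learning problem can be solved under Byzantine attacks and data heterogeneity at its own attack-free minimax rate, up to an additive price that does not depend on its complexity. For problems with a tie, this price is optimal in its dependence on the Byzantine fraction, the heterogeneity and the sample size, up to a factor logarithmic in the Byzantine fraction. Three questions remain: whether this logarithm can be removed, when the enumeration of coalitions can be avoided, and what holds on networks too sparse for broadcast.

\appendices

\section{Proof of Theorem \ref{the-select}}
\begin{proof}
All vectors in this proof are indexed by $\cC$. Let $\Lambda(w):=\ln\sum_{\vx\in\cC}e^{w_{\vx}}$, so that
\begin{equation}\label{a-1}
\max_{\vx} w_{\vx}\le\Lambda(w)\le\max_{\vx} w_{\vx}+\ln|\cC| .
\end{equation}
Set $p=1/16$ and $\beta=pm$. Let $K_i$ be Poisson variables with mean $p$, and let $\xi_{i1},\xi_{i2},\dots$ have law $P_i$. Take all of these independent of each other and of the $\xi_i$. Define the mean-zero vectors
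\begin{equation*}
X_i:=2p\big(f(\cdot;P_i)-f(\cdot;\xi_i)\big),\qquad X_i':=p\,f(\cdot;P_i)-\sum_{j=1}^{K_i}f(\cdot;\xi_{ij}).
\end{equation*}
We first show that, for every fixed vector $w$ and every $i$,
\begin{equation}\label{a-2}
\E\Lambda(w+X_i)\le\E\Lambda(w+X_i').
\end{equation}

Let $\pi$ be the probability vector proportional to $e^{w}$. Let $q(y):=\min_c\sum_{\vx}\pi_{\vx}(y_{\vx}-c)^2$ be the variance of $y$ under $\pi$, which is a positive semidefinite quadratic form. By Taylor's formula,
\begin{equation*}
H(y):=\Lambda(w+y)-\Lambda(w)-\pi^\top y=\int_0^1(1-t)\Var_{\pi^t}(y)\,dt,
\end{equation*}
where $\pi^t$ is proportional to $e^{w+ty}$. If the entries of $y$ lie in an interval of length $r$, then $e^{-r}\pi\le\pi^t\le e^r\pi$. Therefore,
\begin{equation}\label{a-3}
\tfrac12e^{-r}q(y)\le H(y)\le\tfrac12e^{r}q(y).
\end{equation}
Put $q_i:=\E\,q\big(f(\cdot;\xi_i)-f(\cdot;P_i)\big)$. The entries of $X_i$ lie in $[-2p,2p]$, so \eqref{a-3} gives
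\begin{equation*}
\E H(X_i)\le2p^2e^{4p}q_i .
\end{equation*}
Given $K_i=1$, the entries of $X_i'$ lie in $[-1,p]$. Moreover, $X_i'$ is then a fixed vector plus the mean-zero vector $f(\cdot;P_i)-f(\cdot;\xi_{i1})$, so $\E[q(X_i')\mid K_i=1]\ge q_i$. Since $H\ge0$ and $\Pr(K_i=1)=pe^{-p}$, \eqref{a-3} gives
\begin{equation*}
\E H(X_i')\ge\tfrac12\,p\,e^{-1-2p}q_i .
\end{equation*}
Now $4pe^{1+6p}=e^{11/8}/4<1$, so $\E H(X_i)\le\E H(X_i')$. Both vectors have mean zero, and \eqref{a-2} follows.

Let $w^0_{\vx}:=\beta\big(V(\bar P)-f(\vx;\bar P)\big)$. Replace $X_i$ by $X_i'$ one index at a time, applying \eqref{a-2} conditionally on the other summands. Together with \eqref{a-1}, this yields
\begin{equation}\label{a-4}
\E\max_{\vx}\Big(w^0+\sum_iX_i\Big)_{\vx}\le\E\max_{\vx}\Big(w^0+\sum_iX_i'\Big)_{\vx}+\ln|\cC| .
\end{equation}
The left-hand side of \eqref{a-4} is $\beta$ times the left-hand side of \eqref{eq-select}. On the right-hand side,
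\begin{equation*}
\Big(w^0+\sum_iX_i'\Big)_{\vx}=\beta V(\bar P)-\sum_i\sum_{j\le K_i}f(\vx;\xi_{ij}).
\end{equation*}
The points $\xi_{ij}$ with $j\le K_i$ form a Poisson process with intensity $\beta\bar P$. Equivalently, they are $K$ i.i.d.\ samples from $\bar P$, where $K$ is Poisson with mean $\beta$. Enlarging the maximum from $\cC$ to $\cX$, we bound the expectation on the right-hand side of \eqref{a-4} by
\begin{equation*}
\sum_{k\ge1}\Pr(K=k)\,k\,\omega_{\bar P}(k)=\beta\,\E\,\omega_{\bar P}(K+1).
\end{equation*}
By Chebyshev's inequality, $\Pr(K<\beta/2)\le4/\beta$. Since $\omega_{\bar P}$ is nonincreasing and at most $1$, we have $\E\,\omega_{\bar P}(K+1)\le\omega_{\bar P}(\lceil\beta/2\rceil)+4/\beta$. Dividing \eqref{a-4} by $\beta=m/16$ gives \eqref{eq-select}.
\end{proof}

\section{Proofs of Theorem \ref{the-oracle} and Corollary \ref{cor}}

\subsection{Proof of Theorem \ref{the-oracle}}
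\begin{proof}
Condition on the training samples and on the execution up to the formation of $\cC$. No non-Byzantine agent has used its held-out samples so far. By Assumption \ref{as-attack}, these samples are still independent with laws $\cD_n$, while $\cC$ and $\vx_\N\in\cC$ are now fixed. Since $Z'\ge Z/3$ and $N\ge2M/3$, their number is $m=NZ'\ge2MZ/9$.

For $n\in\N$, let $\hat G_n(\vx)$ be the average of $f(\vx;\xi)-f(\vx^*;\xi)$ over the held-out samples of agent $n$. Let $\hat G:=\frac1N\sum_{n\in\N}\hat G_n$. Below, $U$ ranges over the subsets of $\N$ of size at most $2B$. Define
\begin{equation*}
r(\vx):=\frac3M\max_U\Big|\sum_{n\in U}\big(\hat G_n(\vx)-\hat G(\vx)\big)\Big| .
\end{equation*}
For $n\in\N$ we have $y_n(\vx)-y_n(\vx')=\hat G_n(\vx)-\hat G_n(\vx')$. Also $M-2B\ge M/3$. Hence Lemma \ref{lem-tm} in Appendix \ref{app-lemmas} shows that, whatever the Byzantine agents report,
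\begin{equation}\label{b-1}
\Gamma(\vx,\vx')\ge\hat G(\vx)-\hat G(\vx')-r(\vx)-r(\vx')\quad\text{for all }\vx,\vx'\in\cC.
\end{equation}

We first bound $r$. For a set $U$, put $a_n:=\mathbf 1\{n\in U\}-|U|/N$. Then $|a_n|\le1$, $\sum_na_n^2\le2B$ and
\begin{equation*}
\sum_{n\in U}\big(\hat G_n(\vx)-\hat G(\vx)\big)=\sum_{n\in U}\big(G_n(\vx)-G(\vx)\big)+Y_{\vx,U},\qquad
Y_{\vx,U}:=\sum_{n\in\N}a_n\big(\hat G_n(\vx)-G_n(\vx)\big).
\end{equation*}
The variable $Y_{\vx,U}$ is a sum of $m$ independent mean-zero terms. Each is at most $2/Z'$ in absolute value, and their variances sum to at most $2Bv(\vx)/Z'$. Set $\lambda:=\theta Z'/2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
\begin{equation*}
\ln\E e^{\pm\lambda Y_{\vx,U}}\le2\lambda^2Bv(\vx)/Z'=\lambda\theta Bv(\vx).
\end{equation*}
There are at most $e^{2B\ell}$ sets $U$. By \eqref{eq-list}, there are thus at most $e^{4B\ell}$ choices of $\vx$, $U$ and the sign. Jensen's inequality gives
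\begin{equation}\label{b-2}
R_1:=\max_{\vx\in\cC,\,U}\big\{|Y_{\vx,U}|-\theta Bv(\vx)\big\},\qquad \E R_1\le\frac{4B\ell}{\lambda}\le\frac{24B\ell}{\theta Z}.
\end{equation}
By the definitions of $\phi$ and $\Delta(\theta)$, every $\vx\in\cC$ satisfies
\begin{equation}\label{b-3}
r(\vx)\le6\alpha\big(\phi(\vx)+\theta v(\vx)\big)+\frac{3R_1}M\le\frac{G(\vx)+\Delta(\theta)}4+\frac{3R_1}M .
\end{equation}

Next, let $R_2:=\max_{\vx\in\cC}\{G(\vx)-2\hat G(\vx)\}$. Apply Theorem \ref{the-select} to the held-out samples, for which $\bar P=\cD$. The variable $R_2$ differs from the maximum in \eqref{eq-select} by $2(f(\vx^*;\hat P)-F(\vx^*))$, which has mean zero. Hence
\begin{equation}\label{b-4}
\E R_2\le\omega_\cD\Big(\Big\lceil\frac m{32}\Big\rceil\Big)+\frac{80B\ell}m\le\omega_\cD\Big(\Big\lceil\frac{MZ}{144}\Big\rceil\Big)+\frac{360\,\alpha\ell}Z .
\end{equation}

Substitute \eqref{b-3} and $\hat G(\vx)\ge(G(\vx)-R_2)/2$ into \eqref{b-1} with $\vx'=\vx_\N$. For all $\vx\in\cC$, this gives
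\begin{equation}\label{b-5}
\Gamma(\vx,\vx_\N)\ge\frac{G(\vx)}4-R_3,\qquad
R_3:=\hat G(\vx_\N)+\frac{G(\vx_\N)}4+\frac{R_2}2+\frac{\Delta(\theta)}2+\frac{6R_1}M .
\end{equation}
The trimmed mean is an odd function, so $\Gamma$ is antisymmetric. As $G\ge0$, \eqref{b-5} implies $\max_{\vx}\Gamma(\vx_\N,\vx)\le R_3$. The selection rule then gives $\Gamma(\hat\vx,\vx_\N)\le R_3$. Applying \eqref{b-5} to $\hat\vx$ yields $G(\hat\vx)\le8R_3$.

Finally, the conditional mean of $\hat G(\vx_\N)$ is $G(\vx_\N)$. By \eqref{b-2} and \eqref{b-4}, the conditional mean of $8R_3$ is at most
\begin{equation*}
10\,G(\vx_\N)+4\,\omega_\cD\Big(\Big\lceil\frac{MZ}{144}\Big\rceil\Big)+4\Delta(\theta)+\frac{1440\,\alpha\ell}Z+\frac{1152\,\alpha\ell}{\theta Z}.
\end{equation*}
Using $\theta\le1$ and removing the conditioning proves \eqref{eq-oracle}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
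(i) We have $\phi\le2\Phi$ and $v\le1$, so $\Delta(\theta)\le24\alpha(2\Phi+\theta)$. Take $\theta=\min\{1,\sqrt{\ell/Z}\}$.

(ii) Here $f(\vx^*;\xi)=0$ almost surely under every $\cD_n$. Hence $\omega_\cD=0$, $\phi\le\Phi$, and $v(\vx)\le\max_nF_n(\vx)\le G(\vx)+\Phi$. Take $\theta=1/8$. Then $24\alpha\theta\le1$, so $\Delta(\theta)\le27\alpha\Phi$.

(iii) Let $s=\|\vx-\vx^*\|$. Integrate the gradients along the segment from $\vx^*$ to $\vx$ and apply the Cauchy--Schwarz inequality. This gives $v(\vx)\le\sigma^2s^2$ and $\sum_n(G_n(\vx)-G(\vx))^2\le N\zeta^2s^2$. The latter implies $\phi(\vx)\le\zeta s/\sqrt{2\alpha}$. Strong convexity gives $G(\vx)\ge\mu s^2/2$. With $\theta=\min\{1,\mu/(96\alpha\sigma^2)\}$, we obtain
\begin{equation*}
\Delta(\theta)\le\sup_{s\ge0}\Big\{24\sqrt{\alpha/2}\,\zeta s-\frac{\mu s^2}4\Big\}=\frac{288\,\alpha\zeta^2}\mu,
\qquad \frac1\theta\le1+\frac{96\,\alpha\sigma^2}\mu .
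\end{equation*}
The claim follows.
\end{proof}

\section{Proof of Theorem \ref{the-upper}}
\begin{proof}
By concavity, $\E V(\hat P)\le V(\bar P)$. The left-hand side of \eqref{eq-het} is therefore the sum of two nonnegative terms: the expected excess loss of $\mathcal A_m$, and $V(\bar P)-\E V(\hat P)$. Lemma \ref{lem-het} bounds each of them.

Let $\cL$ forward all training samples of a coalition to its member with the smallest index, which applies the map of Lemma \ref{lem-het}. The coalition $\N$ has $m=N\lceil Z/2\rceil\ge MZ/3$ training samples, and their average distribution is $\cD$. Thus
\begin{equation*}
\E\,G(\vx_\N)\le C\big(\epsilon(MZ)+1/(MZ)\big).
\end{equation*}
Lemma \ref{lem-opt} with $n=MZ$ and $k=\lceil MZ/144\rceil$ gives $\omega_\cD(k)\le C\epsilon(MZ)$. Moreover, $1/(MZ)\le\alpha\ell/Z$ because $B\ge1$. The excess loss bound now follows from Theorem \ref{the-oracle} and Corollary \ref{cor}(i).

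For the generalization error, note that
\begin{equation*}
F(\hat\vx)-F_\cS(\hat\vx)\le G(\hat\vx)+\Big(F(\vx^*)-\min_{\vx}F_\cS(\vx)\Big).
\end{equation*}
Apply Lemma \ref{lem-het} to all $NZ\ge2MZ/3$ samples of the non-Byzantine agents. By the first paragraph, the expectation of the last term is at most $C(\epsilon(MZ)+1/(MZ))$.
\end{proof}

\section{Proofs of Theorems \ref{the-lower} and \ref{the-coop}}
Let $P,\vx_0,\vx_1$ be as in Definition \ref{def-tie}, and put $h:=f(\vx_0;\cdot)-f(\vx_1;\cdot)$. Then $|h|\le1$ and $\E_Ph=0$. For $|t|\le1$, let $P_t$ have density $1+th$ with respect to $P$. Clearly $|f(\vx;P_t)-f(\vx;P_{t'})|\le|t-t'|$.

Let $0\le t\le1$. Every $\vx$ satisfies $f(\vx;P_t)+f(\vx;P_{-t})\ge2V(P)$. On the other hand,
$V(P_t)+V(P_{-t})\le f(\vx_1;P_t)+f(\vx_0;P_{-t})\le2V(P)-t\kappa$.
So the excess losses of any model under $P_t$ and $P_{-t}$ sum to at least $t\kappa$. Consider two scenarios with global distributions $P_t$ and $P_{-t}$. If the laws of the output in them are within total variation distance $\tau$, then in one of them
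\begin{equation}\label{d-1}
\text{the expected excess loss is at least }(1-\tau)\,t\kappa/2 .
\end{equation}
Furthermore, if $t^2Z\le1$, the $\chi^2$-divergence of the product measure $P_{\pm t}^Z$ from $P^Z$ is at most $(1+t^2)^Z-1\le2t^2Z$. Total variation distance is at most half the square root of this divergence, so
\begin{equation}\label{d-2}
\mathrm{TV}(P_t^Z,P_{-t}^Z)\le2t\sqrt Z .
\end{equation}

\subsection{Proof of Theorem \ref{the-lower}}
\begin{proof}
With no Byzantine agents and identical distributions, any algorithm is a randomized map of $MZ$ i.i.d.\ samples. Hence $\cR\ge\epsilon(MZ)$.

In the remaining scenarios, the Byzantine agents follow the protocol on datasets that they generate themselves. The law of the output is then determined by the joint law of the $M$ datasets.

For the second bound, take disjoint sets $U_+$ and $U_-$ of $B$ agents each. Agents in $U_\pm$ use samples from $P_{\pm\Phi}$, and all others use samples from $P$. In one scenario $U_-$ is Byzantine, and in the other $U_+$ is. Both scenarios satisfy \eqref{eq-phi} and have the same output law. Their global distributions are $P_{\pm t}$ with $t=B\Phi/(M-B)\ge\alpha\Phi$. By \eqref{d-1}, $\cR\ge\kappa\alpha\Phi/2$.

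For the third bound, let $t=\alpha/(16\sqrt Z)$. By \eqref{d-2}, $\tau_0:=\mathrm{TV}(P_t^Z,P_{-t}^Z)\le\alpha/8$. Let $Q$ be the pointwise maximum of these two measures divided by $1+\tau_0$, which is a probability measure. With $\gamma=\tau_0/(1+\tau_0)$, we can write
\begin{equation*}
Q=(1-\gamma)P_{t}^Z+\gamma Q_+=(1-\gamma)P_{-t}^Z+\gamma Q_-
\end{equation*}
for some distributions $Q_\pm$ on datasets. In scenario $\pm$, all non-Byzantine agents have distribution $P_{\pm t}$. Before the data are drawn, mark each agent independently with probability $\gamma$. If at most $B$ agents are marked, they are Byzantine and use independent datasets from $Q_\pm$. Otherwise, no agent is Byzantine. By Markov's inequality, the latter case has probability at most $\gamma M/B\le1/8$.

In both scenarios, the joint law of the datasets is thus within $1/8$ of $Q^M$ in total variation. Applying \eqref{d-1} with $\tau=1/4$, and then fixing the worst Byzantine set, gives $\cR\ge3t\kappa/8\ge\kappa\alpha/(43\sqrt Z)$.
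\end{proof}

\subsection{Proof of Theorem \ref{the-coop}}
\begin{proof}
Let agent $1$ train alone. By \eqref{eq-phi}, $G(\vx)\le F_1(\vx)-\min F_1+2\Phi$, so $\cR_{\rm loc}\le\epsilon(Z)+2\Phi$. Identical distributions give $\cR_{\rm loc}\ge\epsilon(Z)$.

Next, let no agent be Byzantine. Give agent $1$ the distribution $P$, and give all others $P_\Phi$ in one scenario and $P_{-\Phi}$ in the other. Then \eqref{d-1} applies with $\tau=0$ and $t=(M-1)\Phi/M\ge3\Phi/4$. Hence $\cR_{\rm loc}\ge3\kappa\Phi/8$.

Finally, \eqref{d-1} and \eqref{d-2} with $t=1/(4\sqrt Z)$ give $\epsilon(Z)\ge\kappa/(16\sqrt Z)$. Therefore,
\begin{equation*}
\Phi+\sqrt{\ell/Z}+\ell/Z\le\ell\big(\Phi+2/\sqrt Z\big)\le35\,\ell\,\cR_{\rm loc}/\kappa .
\end{equation*}
Substituting this into \eqref{eq-upper} proves the last claim.
\end{proof}

\section{Proof of Theorem \ref{the-omni}}
\begin{proof}
Choose $d$ so large that $\lambda:=(d-M+1)2^{-(M-1)Z}\ge36$. Let $\cX=\{\vx\in[0,1]^d:\|\vx\|^2\le M\}$. A sample is a pair $(j,A)$ consisting of a coordinate $j$ and a set $A$ of coordinates. The loss is
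\begin{equation*}
f(\vx;(j,A)):=\tfrac13\Big(1-x_j+2\max_{i\in A}x_i\Big),
\end{equation*}
where the maximum over the empty set is $0$. It is convex and 1-Lipschitz in $\vx$, with values in $[0,1]$. For convex 1-Lipschitz losses on a convex set within distance $r$ of the starting point, projected stochastic gradient descent with averaging has expected excess loss at most $r/\sqrt k$ after $k$ samples \cite[Ch.~14]{book}. Hence $\epsilon(MZ)\le\sqrt{M/(MZ)}=1/\sqrt Z$.

For each agent $b$, define a scenario in which only $b$ is Byzantine. Draw distinct coordinates $(j_n)_{n\ne b}$ uniformly at random. Let $\cD_n$ be the law of $(j_n,A)$, where $A$ is a uniformly random subset of the other $d-M+1$ coordinates. The indicator vector of $\{j_n\}_{n\neq b}$ has zero loss, so $F(\vx^*)=0$.

Call one of the other coordinates \textit{free} if it belongs to none of the $(M-1)Z$ sampled sets. The number $Y$ of free coordinates is binomial with mean $\lambda$. Agent $b$ picks a free coordinate $j_b$ uniformly at random. If $Y=0$, it picks any coordinate outside $\{j_n\}_{n\ne b}$. It then follows the protocol on $Z$ samples $(j_b,A)$, where the sets $A$ are independent uniform subsets of the coordinates outside $\{j_1,\dots,j_M\}$. Let $Q_b$ be the resulting law of the $M$ datasets.

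Let $Q$ be the symmetric law in which $j_1,\dots,j_M$ are uniformly random distinct coordinates and all $MZ$ sets are independent uniform subsets of the remaining coordinates. Fix an outcome in the support of $Q$. Given $(j_n)_{n\ne b}$, the probability of its value of $j_b$ and its non-Byzantine sets is
\begin{equation*}
\frac{2^{-(d-M)(M-1)Z}}{d-M+1}\ \text{ under }Q,\qquad\text{and}\qquad\frac{2^{-(d-M+1)(M-1)Z}}{Y}\ \text{ under }Q_b .
\end{equation*}
The sets of agent $b$ have the same conditional law in both cases. Thus $Q$ has density $Y/\lambda$ with respect to $Q_b$, and
\begin{equation*}
\mathrm{TV}(Q,Q_b)=\tfrac12\E_{Q_b}|Y/\lambda-1|\le\frac1{2\sqrt\lambda}\le\frac1{12}.
\end{equation*}

In scenario $b$, the set in a fresh non-Byzantine sample contains $j_b$ with probability $1/2$. Hence
\begin{equation*}
F(\hat\vx)\ge H_b:=\tfrac13\Big(1-\frac1{M-1}\sum_{n\ne b}\hat x_{j_n}+\hat x_{j_b}\Big)\in[0,1].
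\end{equation*}
Since $\sum_bH_b=M/3$, some $b$ satisfies $\E_QH_b\ge1/3$. For this $b$, we get $\E_{Q_b}F(\hat\vx)\ge1/3-1/12=1/4$. The same bound then holds for some fixed value of $(j_n)_{n\ne b}$, which determines the local distributions.
\end{proof}

\section{Useful Lemmas and Their Proofs}
\label{app-lemmas}

\subsection{Proof of Lemma \ref{lem-opt}}
\begin{proof}
Fix $P$ and an integer $m\ge2$. Let $\xi_1,\dots,\xi_m$ be i.i.d.\ from $P$. For $a\in\R^m$, define
\begin{equation*}
\Psi(a):=V(P)-\E\,V\Big(P+\sum_{i=1}^ma_i(\delta_{\xi_i}-P)\Big).
\end{equation*}
The function $\Psi$ is convex and invariant under permutations, and $\Psi(0)=0$. By Jensen's inequality in $\xi_i$, it is minimized over $a_i$ at $a_i=0$. Hence it is nonnegative, and nondecreasing in each coordinate on $\R_+^m$.

Let $a$ be a probability vector with at most $k\le m$ nonzero entries. Averaging $a$ over the permutations of $k$ coordinates containing its support gives
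\begin{equation}\label{f-1}
\Psi(a)\ge\omega_P(k).
\end{equation}
In particular, $\omega_P$ is nonincreasing.

\textit{Step 1: $k\,\omega(k)\le8m\,\omega(m)$ for $k\le m$.}
We use Wright--Fisher resampling. Generation $1$ is $\xi_1,\dots,\xi_m$. Each of the $m$ members of generation $s+1$ copies an independent, uniformly chosen member of generation $s$. Each generation is an i.i.d.\ sample from the empirical distribution of the previous one, so it lowers the expected value of $V$ by at most $\omega(m)$. The empirical distribution of generation $t$ is $\sum_iW_i\delta_{\xi_i}$, where the probability vector $W$ is independent of the $\xi_i$. Thus $\E\Psi(W)\le t\,\omega(m)$.

Let $A$ be the number of nonzero entries of $W$, that is, the number of ancestors of generation $t$ in generation $1$. The expected number of parents of $j$ members is
\begin{equation*}
m\big(1-(1-1/m)^j\big)=1+(m-1)\big(1-(1-1/m)^{j-1}\big)\le1+(m-1)\big(1-e^{-(j-1)/(m-1)}\big).
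\end{equation*}
Write the expected number of ancestors $s-1$ generations back as $1+(m-1)u_s$. Then $u_1=1$, and Jensen's inequality gives $u_{s+1}\le1-e^{-u_s}\le2u_s/(2+u_s)$. By induction, $u_t\le2/(t+1)$.

Take $t=\lfloor4m/k\rfloor$. Markov's inequality for $A-1$ gives $\Pr(A>k)\le2m/(k(t+1))\le1/2$. By \eqref{f-1}, $\omega_P(k)/2\le\E\Psi(W)\le t\,\omega(m)$, which proves Step 1.

\textit{Step 2: $\omega(200n)\le3\,\epsilon(n)$.}
Let $m=200n$. Now let $W$ be uniform on the probability simplex in $\R^m$ and independent of the $\xi_i$. Put $P':=\sum_iW_i\delta_{\xi_i}$, as in the Bayesian bootstrap \cite{rubin}. Draw indices i.i.d.\ from $W$, and let $K^{(j)}$ be the vector of counts of the first $j$ indices. By the Dirichlet integral, $K^{(j)}$ is uniform on the set $\mathcal K_j$ of nonnegative integer vectors with sum $j$. The sequence $b_j:=\E\Psi(4K^{(j)}/m)$ is nondecreasing because $K^{(j+1)}\ge K^{(j)}$.

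The samples at the first $n$ indices are i.i.d.\ from $P'$, given $P'$. Condition on these indices and samples, and write $K=K^{(n)}$. The conditional mean of $W_i$ is $(1+K_i)/(m+n)$. Each unobserved $\xi_i$ still has law $P$ and is independent of $W$. Hence the conditional mean of $P'$ is
\begin{equation*}
P+\sum_ia_i(\delta_{\xi_i}-P),\qquad a_i:=\frac{1+K_i}{m+n}\,\mathbf 1\{K_i\ge1\}\le\frac{2K_i}m .
\end{equation*}
Every learner therefore has expected loss at least $V(P)-\E\Psi(a)$ under $P'$, whereas $\E V(P')=V(P)-\E\Psi(W)$. By monotonicity and convexity of $\Psi$,
\begin{equation}\label{f-2}
\epsilon(n)\ge\E\Psi(W)-\E\Psi(2K/m)\ge\E\Psi(W)-b_n/2 .
\end{equation}

To bound $b_n$, let $J_i:=\lfloor mW_i/4\rfloor$. The subsets $\{J=z\}$ of the simplex, for $z\in\mathcal K_j$, are translates of each other. So $J$ is uniform on $\mathcal K_j$ given that its sum is $j$. Consequently,
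\begin{equation}\label{f-3}
\E\Psi(W)\ge\E\Psi(4J/m)\ge b_n\Pr(Y\ge n),\qquad Y:=|\{i:W_i\ge4/m\}| .
\end{equation}
The mean of $Y$ is $\lambda:=m(1-4/m)^{m-1}\ge m(0.98)^{200}\ge3n$. Two of the events $\{W_i\ge4/m\}$ occur together with probability $(1-8/m)^{m-1}\le(1-4/m)^{2(m-1)}$, so $\Var Y\le\lambda$. Since $\lambda\ge3n\ge3$, we have $(\lambda-n+1)^2\ge(2\lambda/3+1)^2\ge3\lambda$. Cantelli's inequality now gives $\Pr(Y\le n-1)\le1/4$.

Thus \eqref{f-3} gives $b_n\le\frac43\E\Psi(W)$. By \eqref{f-2} and \eqref{f-1}, $\epsilon(n)\ge\frac13\E\Psi(W)\ge\frac13\omega_P(m)$, which proves Step 2.

If $k\le200n$, the two steps give $k\,\omega(k)\le4800\,n\,\epsilon(n)$. If $k>200n$, then $\omega(k)\le\omega(200n)\le3\epsilon(n)$. The lemma follows in both cases.
\end{proof}

\subsection{Proof of Lemma \ref{lem-het}}
\begin{proof}
Put $\eta:=19200\,m\,\epsilon(3m)$. By Lemma \ref{lem-opt}, $k\,\omega(k)\le\eta$ for $1\le k\le m$.

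We first record a version of Hoeffding's comparison between sampling with and without replacement \cite{hoeffding}. Let $Q_1,\dots,Q_m$ be distributions with average $\bar Q$, and let $I$ be a uniformly random $k$-subset of $\{1,\dots,m\}$. Then
\begin{equation}\label{g-1}
\E\,V\Big(\sum_{i\in I}Q_i\Big)\ge kV(\bar Q)-\eta .
\end{equation}
This is trivial for $k=0$. For $k\ge1$, draw indices $i_1,\dots,i_k$ independently and uniformly, and let $I$ be a uniformly random $k$-set containing them. By symmetry, $I$ is uniform, and each $i_j$ is uniform on $I$ given $I$. Draw $\xi_j'\sim Q_{i_j}$ independently. The $\xi'_j$ are i.i.d.\ from $\bar Q$, and the conditional mean of $\sum_j\delta_{\xi'_j}$ given $I$ is $\sum_{i\in I}Q_i$. Jensen's inequality then bounds the left-hand side of \eqref{g-1} below by $kV(\bar Q)-k\,\omega(k)$.

Suppose first that $\cX$ and $\Xi$ are finite. There are then finitely many deterministic maps $\Xi^m\to\cX$. By the minimax theorem, it suffices to attain \eqref{eq-het} on average for each finitely supported prior on $(P_1,\dots,P_m)$. Fix such a prior and let $Q_i:=\E[P_i\mid\xi_1,\dots,\xi_m]$. The rule that minimizes $f(\cdot;\bar Q)$ has expected population loss $\E V(\bar Q)$. It remains to bound $\E V(\bar Q)-\E V(\hat P)$.

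Draw $3m$ uniform indices from $\{1,\dots,m\}$, independently of each other and of everything else. Let $I$ be the set of indices drawn. Given its size, $I$ is a uniformly random subset. The expected number of indices outside $I$ is
\begin{equation*}
s:=m(1-1/m)^{3m}\ge m/64 .
\end{equation*}
Apply a learner attaining $\epsilon(3m)$ to the $3m$ corresponding samples, and call its output $\vx$. Such a learner exists by compactness. Given $\xi_1,\dots,\xi_m$, its input is i.i.d.\ from $\hat P$, so
\begin{equation*}
\E\sum_{i=1}^mf(\vx;\xi_i)\le m\,\E V(\hat P)+m\,\epsilon(3m).
\end{equation*}
By \eqref{g-1} for the point masses $\delta_{\xi_i}$, we have $\E\sum_{i\in I}f(\vx;\xi_i)\ge(m-s)\,\E V(\hat P)-\eta$. Subtracting gives
\begin{equation}\label{g-2}
\E\sum_{i\notin I}f(\vx;\xi_i)\le s\,\E V(\hat P)+m\,\epsilon(3m)+\eta .
\end{equation}
Given the distributions and the indices, $\vx$ is independent of $\xi_i$ for $i\notin I$. Given the samples, $(\vx,I)$ is independent of the distributions. These two facts give the two equalities in
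\begin{equation}\label{g-3}
\E\sum_{i\notin I}f(\vx;\xi_i)=\E\sum_{i\notin I}f(\vx;P_i)=\E\sum_{i\notin I}f(\vx;Q_i)\ge s\,\E V(\bar Q)-\eta ,
\end{equation}
and the inequality is \eqref{g-1} for the complement of $I$. Combining \eqref{g-2} and \eqref{g-3} yields
\begin{equation*}
\E V(\bar Q)-\E V(\hat P)\le\frac{m\,\epsilon(3m)+2\eta}s\le C\epsilon(3m).
\end{equation*}

In the general case, uniform continuity provides finite sets $\cX_0\subseteq\cX$ and $\Xi_0\subseteq\Xi$, with measurable rounding maps onto them that each change $f$ by at most $1/m$. The problem restricted to $\cX_0\times\Xi_0$ has minimax excess loss at most $\epsilon(3m)+1/m$ with $3m$ samples. Apply the map constructed for this finite problem to the rounded samples. Rounding changes the population loss by at most $1/m$ and the smallest empirical loss by at most $2/m$. This proves \eqref{eq-het}.
\end{proof}

\subsection{A Property of the Trimmed Mean}
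The following deterministic fact is standard.

\begin{lemma}[Error of the Trimmed Mean]\label{lem-tm}
Let $y_1,\dots,y_M\in\R$ and $\bar y:=\frac1N\sum_{n\in\N}y_n$. Then
\begin{equation*}
|\TM(y_1,\dots,y_M)-\bar y|\le\frac1{M-2B}\max_{U\subseteq\N,\,|U|\le2B}\Big|\sum_{n\in U}(y_n-\bar y)\Big| .
\end{equation*}
\end{lemma}
\begin{proof}
Let $b=M-N\le B$. Sort all the values as $u_1\le\dots\le u_M$, and those indexed by $\N$ as $z_1\le\dots\le z_N$. For $B<j\le M-B$, we have $z_{j-b}\le u_j\le z_j$. The trimmed mean therefore lies between two averages of $M-2B$ values indexed by $\N$. Each of these averages omits a set $U\subseteq\N$ of size $2B-b$, and so it equals $\bar y-\frac1{M-2B}\sum_{n\in U}(y_n-\bar y)$. The claim follows.
\end{proof}

\end{document}
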